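# On Gradient Descent-Ascent with Step Size Schedules and Relative Error in Gradients

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a smooth strongly monotone saddle point problem with condition number $\kappa$ whose gradients are known up to relative error $\alpha$. With a constant step size, simultaneous gradient descent-ascent (Sim-GDA) can be made to converge exactly when $\alpha<1/\kappa$, while the extragradient method converges for $\alpha\lesssim\kappa^{-1/2}$. We ask how these thresholds change when the step sizes follow a predetermined schedule, and answer the question for quadratic problems. An explicit periodic schedule of signed step sizes lets Sim-GDA tolerate adversarial errors of size $c/\ln^7\kappa$ in any dimension, with the optimal complexity $\mathcal O(\kappa\ln(1/\varepsilon))$. No schedule tolerates errors of size $C/\ln^2\kappa$, even in two variables. Hence $\Theta(\log\log\kappa)$ correct bits of the gradient are necessary and sufficient for Sim-GDA. Alternating GDA and the extragradient method need $\Omega(\log\kappa)$ bits under every schedule.

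## 1 Introduction

A gradient computed with $b$ correct binary digits carries a relative error of about $2^{-b}$. The largest relative error that a method survives therefore measures how much precision it needs. We study this quantity for the saddle point problem
$$\min_{x\in\mathbb R^{d_x}}\max_{y\in\mathbb R^{d_y}}f(x,y),$$
where, as in [2], a query at $z=(x,y)$ returns a vector $\widetilde\nabla f(z)$ with
$$\|\widetilde\nabla f(z)-\nabla f(z)\|\le\alpha\|\nabla f(z)\|.\tag{1}$$
All vector norms are Euclidean.

**Related works on relative errors.** Vasin et al. [1] analyzed model (1) for problems with a $\mu$-strongly monotone and $L$-Lipschitz gradient operator. Write $\kappa=L/\mu$. They proved that Sim-GDA with a suitable constant step size converges linearly for $\alpha<1/\kappa$, and that no constant step size works for $\alpha\ge1/\kappa$. Alternating GDA (Alt-GDA) has a threshold of the same order. Up to scaling, their counterexample belongs to the family
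$$f_\sigma(x,y)=\tfrac\mu2x^2+\sigma xy-\tfrac\mu2y^2,\qquad x,y\in\mathbb R,\quad \mu^2+\sigma^2\le L^2.\tag{2}$$
They also showed that the extragradient method (EG) keeps its optimal complexity for $\alpha\lesssim\kappa^{-1/2}$, and concluded that EG is the more robust method. We know of no larger published tolerance for min-max problems, even quadratic ones.

For minimization, acceleration is known to survive $\alpha\lesssim\kappa^{-1/4}$ [3]. It is impossible for linear-span methods when $\alpha\ln\kappa\to\infty$ [4]. Random multiplicative noise in games is studied in [5].

**Related works on step size schedules.** Shugart and Altschuler [6, 7] showed that time-varying, asymmetric and negative step sizes make exact Sim-GDA converge at optimal rates on quadratic problems. We use their observation that opposite step sizes turn Sim-GDA into Richardson's iteration for a symmetric indefinite matrix (see also [8]).

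Such schedules contain very long steps, which amplify errors. For positive definite matrices, the classical remedy is the ordering of Lebedev and Finogenov [9], whose stability was analyzed further in [10]. The resulting amplification bounds are polynomial in $\kappa$. Our ordering is a signed variant of theirs.

Wu et al. [11] accelerate exact EG on biaffine problems by power-law step sizes. As in [11] and [12], we evaluate a distribution of step sizes through the average logarithm of the contraction factor.

These two lines of work suggest the following question. *Do the robustness thresholds of [1], and the advantage of EG over GDA, belong to the algorithms or only to their constant step sizes?*

**Contributions.** <u>A robust schedule.</u> We give a periodic schedule with which Sim-GDA solves every quadratic problem in $\mathcal O(\kappa\ln(1/\varepsilon))$ iterations for $\alpha\le c/\ln^7\kappa$. The method uses no momentum, averaging or extrapolation. The guarantee extends locally to non-quadratic problems. <u>A barrier.</u> No schedule tolerates $\alpha\ge C/\ln^2\kappa$, and this order is exact on the family (2). <u>Other methods.</u> The thresholds of Alt-GDA and EG remain polynomially small under all schedules.

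For quadratic problems the thresholds are as follows.

| Method | Constant step size [1] | Best schedule (this paper) |
|---|---|---|
| Alt-GDA | $\Theta(1/\kappa)$ | $\Theta(1/\kappa)$ |
| EG | at least $c\kappa^{-1/2}$ | at most $2\kappa^{-1/3}$ |
| Sim-GDA | $1/\kappa$ | between $c/\ln^7\kappa$ and $C/\ln^2\kappa$ |
| Sim-GDA on the family (2) | $1/\kappa$ | $\Theta(1/\ln^2\kappa)$ |

**Paper organization.** Section 2 presents the schedule and its guarantees. Section 3 describes what schedules cannot achieve. Appendices A and B contain the proofs.

## 2 Saddle Point Problems

Throughout, $\kappa\ge2$, and $c,C$ are positive absolute constants that may change from line to line. Let $g=(\nabla_xf,-\nabla_yf)$, and let $z^*$ be the saddle point.

**Assumption 1.** For all $z,z'$,
$$\langle g(z)-g(z'),z-z'\rangle\ge\mu\|z-z'\|^2,\qquad\|g(z)-g(z')\|\le L\|z-z'\|.$$

**Assumption 2 (Relative noise).** For some $\alpha\in[0,1)$, every oracle answer satisfies (1). The answers are otherwise arbitrary.

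A *schedule* is a sequence of real pairs $(\eta_x^k,\eta_y^k)$ fixed before the run. Sim-GDA performs the updates
$$x^{k+1}=x^k-\eta^k_x\widetilde\nabla_xf(x^k,y^k),\qquad y^{k+1}=y^k+\eta^k_y\widetilde\nabla_yf(x^k,y^k).\tag{3}$$
A schedule *tolerates* $\alpha$ on a class of functions if $\|z^K-z^*\|/\|z^0-z^*\|\to0$ as $K\to\infty$, uniformly over the class, the starting points and the errors.

Write $[t]^p=\operatorname{sgn}(t)|t|^p$, with the convention $\operatorname{sgn}0=1$.

> **Algorithm 1.** Inexact Sim-GDA with a damped cotangent schedule.
>
> 1. **Input:** $L,\mu,z^0$.
> 2. **Set** $n=\lceil\log_2\kappa\rceil+5$, $\;N=2^n$, $\;p=1-1/n$.
> 3. **Set** $\theta_0=0$, $\;\theta_{2k}=\theta_k/2$, $\;\theta_{2k+1}=(\theta_k-\pi\operatorname{sgn}\theta_k)/2$.
> 4. **Set** $h_k=[\cot\theta_k]^p$ for $1\le k<N$.
> 5. **Repeat** the following *period*. For $k=1,\dots,N-1$, make three updates (3) with $(\eta_x,\eta_y)=(h/L,-h/L)$, taking in turn $h=h_k$, $h=1$ and $h=-1$.

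The main result of this section is the following.

**Theorem 1.** *Let $f$ be a quadratic function satisfying Assumption 1. If Assumption 2 holds with $\alpha\le c/\ln^7\kappa$, then every period of Algorithm 1 at least halves the distance to $z^*$. Thus $\|z^K-z^*\|\le\varepsilon$ after*
$$K\le192\,\kappa\left\lceil\log_2\frac{\|z^0-z^*\|}{\varepsilon}\right\rceil$$
*iterations, for any $\varepsilon<\|z^0-z^*\|$. The whole trajectory has length at most $C(\ln\kappa)^{9/2}\|z^0-z^*\|$.*

The proof is in Appendix A. The order $\kappa\ln(1/\varepsilon)$ is optimal for first-order methods even with exact gradients [13, 14].

**Remark 1.** The schedule has three ingredients.

1. With $p=1$, products of the step factors over dyadic blocks of time are explicit ratios of sines.
2. The exponent $p=1-1/n$ shortens the long steps by only a constant factor. It nevertheless damps each eigenvalue $\lambda$ of the Hessian at a rate of order $|\lambda|/(nL)$ in every time window. This reduces the bounds on the relevant partial products from powers of $\kappa$ to powers of $\ln\kappa$.
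3. The ordering separates long steps, so that the errors created by one are smoothed before the next comparable one.

A small deviation from a quadratic is itself a relative error. This gives a local result on a ball whose radius is within logarithmic factors of $\mu/L_2$, the usual radius for Newton's method.

**Corollary 2.** *Let $f$ satisfy Assumption 1 and have an $L_2$-Lipschitz Hessian. If Assumption 2 holds with $\alpha\le c/\ln^7\kappa$ and $\|z^0-z^*\|\le c\mu/(L_2\ln^{12}\kappa)$, then the conclusions of Theorem 1 hold.*

## 3 Limits of Step Size Schedules

In minimization, gradient descent converges for every $\alpha<1$ [2]. Our next result shows that no schedule gives Sim-GDA a tolerance independent of $\kappa$.

**Theorem 3.** *Let $C/\ln^2\kappa\le\alpha<1$. For every schedule and every $K$, there are a function (2), a point $z^0\ne z^*$ and errors satisfying Assumption 2 for which Sim-GDA gives $\|z^K-z^*\|\ge\|z^0-z^*\|$.*

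Write $\alpha=2^{-b}$. By Theorems 1 and 3, the number of bits that Sim-GDA needs on quadratic problems satisfies
$$2\log_2\ln\kappa-\mathcal O(1)\le b\le7\log_2\ln\kappa+\mathcal O(1).$$
On the family (2), Theorem 3 is tight up to a constant factor in $\alpha$.

**Theorem 4.** *There is a periodic schedule with which Sim-GDA tolerates $\alpha=c/\ln^2\kappa$ on the family (2).*

We now turn to the other two methods of [1]. Alt-GDA is (3) with the second gradient taken at $(x^{k+1},y^k)$. For EG we allow different extrapolation and update step sizes:
$$z^{k+1/2}=z^k-\gamma_k\widetilde g(z^k),\qquad z^{k+1}=z^k-\eta_k\widetilde g(z^{k+1/2}).$$
As in [1], both players use the same EG step sizes. Without this restriction, the choice $\gamma_k=0$ would recover (3).

**Theorem 5.** *On quadratic functions satisfying Assumption 1, the following hold.*

1. *No schedule for Alt-GDA tolerates $\alpha\ge1/\kappa$. The same is true of Sim-GDA schedules with $\eta_x^k\eta_y^k\ge0$ for all $k$.*
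2. *No real schedule $(\gamma_k,\eta_k)$ for EG tolerates $\alpha\ge2\kappa^{-1/3}$.*

Part 1 combines the example of [1] with the familiar obstruction on bilinear problems (cf. [6]) and is included for comparison. Theorems 3–5 are proved in Appendix B.

**Remark 2.** Two questions remain open. We do not determine the power of $\ln\kappa$ in the threshold for general quadratics, beyond placing it between 2 and 7. We also do not know the threshold for global convergence on non-quadratic functions. Our bounds concern large $\kappa$, and, as in [1], only the gradients are inexact.

## Appendix A. Missing Proofs for Section 2

Normalize $z^*=0$ and $L=1$. Then $\nabla f(z)=Hz$ with $H$ symmetric. Since $\|Hz\|=\|g(z)\|$, every eigenvalue $\lambda$ of $H$ satisfies $2^{-n}\le1/\kappa\le|\lambda|\le1$. Each update of Algorithm 1 has the form $z\leftarrow z-h\widetilde\nabla f(z)$.

Let $\ell(k)$ be the largest power of two dividing $k$, and put $\ell(0)=N$. A *block* is a set $\{u,\dots,u+M-1\}\subset[0,N)$, where $M$ is a power of two dividing $u$.

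**Lemma 6.** *For $1\le k<N$,*
$$\frac{\pi}{4\ell(k)}\le|\theta_k|\le\frac{\pi}{2\ell(k)},\qquad|h_k|\le2\ell(k).$$
*Modulo $\pi$, the angles of a block are $\theta_u+i\pi/M$, $0\le i<M$, in some order. Moreover, $M\theta_u=\theta_{u/M}$.*

*Proof.* By induction $|\theta_k|\le\pi/2$, so $|\theta_k|\in[\pi/4,\pi/2]$ for odd $k$. Doubling the index halves the angle. This gives the bounds on $\theta_k$ and the last identity. Also $|h_k|\le\max\{1,1/|\theta_k|\}\le2\ell(k)$.

The angles $\theta_{2k},\theta_{2k+1}$ are the two solutions of $2\theta\equiv\theta_k$ modulo $\pi$. By induction on $M$, the angles of a block are the $M$ solutions of $M\theta\equiv\theta_{u/M}$. ∎

### A.1 Partial products

For $0\le a<b\le N$, define
$$q_k(\lambda)=(1-\lambda^2)(1-h_k\lambda),\qquad P_{a,b}=\prod_{a<k<b}q_k(H).$$
Call the pair $(a,b)$ *admissible* if $b-a\le\ell(a)$ or $b-a\le\ell(b)$.

Fix an eigenvalue $\lambda$, and put $\xi=[\lambda]^{1/p}$ and $\varphi=\arctan\xi$. Since $|\lambda|\ge2^{-n}$,
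$$|\lambda|/4\le|\xi|\le|\lambda|,\qquad \pi|\xi|/4\le|\varphi|\le|\xi|.$$
Define
$$\chi(v)=\frac{1-[v]^p}{1-v}\quad(\chi(1)=p),\qquad\chi_k=\chi(\xi\cot\theta_k),\qquad S_k=\left|\frac{\sin(\theta_k-\varphi)}{\sin\theta_k}\right|.$$
Then $|1-h_k\lambda|=|1-\xi\cot\theta_k|\,\chi_k=\sqrt{1+\xi^2}\,S_k\chi_k$. As $(1-\lambda^2)\sqrt{1+\xi^2}\le1$, we obtain
$$|q_k(\lambda)|\le S_k\chi_k.\tag{4}$$
We estimate the two factors separately.

**Lemma 7.** *If $(a,b)$ is admissible, then $\prod_{a<k<b}S_k\le C\,(1+|\xi|(b-a))^{1/2}$.*

*Proof.* We use the identity $\prod_{i=0}^{M-1}|\sin(\theta+i\pi/M)|=2^{1-M}|\sin M\theta|$. For a block with $u\ge1$, Lemma 6 and concavity of the sine give $|\sin\theta_{u/M}|\ge M/(\sqrt2\,\ell(u))$. Hence
$$\prod_{k=u}^{u+M-1}S_k=\frac{|\sin(\theta_{u/M}-M\varphi)|}{|\sin\theta_{u/M}|}\le\min\left\{\frac{\sqrt2\,\ell(u)}M,\;1+\sqrt2\,\ell(u)|\xi|\right\}.\tag{5}$$

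*Case $b-a\le\ell(b)$.* The binary expansion of $b-a-1$ splits $\{a+1,\dots,b-1\}$ into blocks of distinct sizes, each with $M=\ell(u)$. By the second bound in (5), the blocks with $M|\xi|<1$ together contribute at most $e^{2\sqrt2}$. There are at most $1+\log_2(1+|\xi|(b-a))$ other blocks, and each contributes at most $\sqrt2$.

*Case $b-a\le\ell(a)$.* Write $b-a=M_1+\dots+M_r$ with decreasing powers of two. The range splits into $\{a+1,\dots,a+M_1-1\}$, followed by blocks of sizes $M_2,\dots,M_r$. The block of size $M_i$ starts at a point $u$ with $\ell(u)=M_{i-1}$.

Let $D_M(\theta)=\sin(M\theta)/(M\sin\theta)$, so that $|D_M|\le1$. The first part of the range is a block without its first point, so it contributes
$$|D_{M_1}(\theta_a-\varphi)|\big/|D_{M_1}(\theta_a)|.\tag{6}$$
Since $|\theta_a|\le\pi/(2M_1)$, the denominator is at least $2/\pi$. If $M_1|\xi|\ge4$, then $|\varphi|/2\le|\theta_a-\varphi|\le3\pi/8$, and the numerator is at most $4/(M_1|\xi|)$. So (6) is always at most $C/(1+M_1|\xi|)$.

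Let $j$ be the number of indices $i$ with $M_i|\xi|\ge1$. If $j=0$, the remaining blocks contribute at most $e^{2\sqrt2}$. Otherwise use the first bound in (5) for $2\le i\le j$ and the second for $i>j$. The remaining blocks then contribute at most
$$2^{(j-1)/2}\frac{M_1}{M_j}\cdot(1+\sqrt2)M_j|\xi|\cdot e^{2\sqrt2}\le C(M_1|\xi|)^{3/2},$$
because $2^{j-1}\le M_1|\xi|$. Multiplying by (6) finishes the proof. ∎

**Lemma 8.** *For all $0\le a<b\le N$,*
$$\prod_{a<k<b}\chi_k\le\exp\left(10-\frac{|\xi|(b-a-1)}{8n}\right).$$

*Proof.* For $v\ge0$, $\chi(v)$ is the slope of the chord of the concave function $v^p$ between $v$ and $1$. It therefore decreases from $\chi(0)=1$. Also $\chi(-v)=(1+v^p)/(1+v)$ is a concave function divided by a positive affine one, and $v^p\le pv+1/n$. These facts give three properties:

- (a) $\chi(v)\chi(-v)=\chi(v^2)$ is at most $1$, and is at most $p$ when $|v|\ge1$;
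- (b) $p\max\{1,|v|\}^{-1/n}\le\chi(v)\le1+1/n$ for all real $v$;
- (c) every superlevel set of $\chi$ on $\mathbb R$ is an interval.

Let $t=\cot\theta$ with $\theta$ uniform on $(0,\pi)$, so that $t$ is a standard Cauchy variable. We have $\mathbb P(|\xi t|\ge1)=\frac2\pi\arctan|\xi|\ge|\xi|/2$. By symmetry and (a),
$$\mathbb E\ln\chi(\xi t)=\tfrac12\,\mathbb E\ln\chi(\xi^2t^2)\le-\frac{|\xi|}{4n}.\tag{7}$$
Put $F(\theta)=\ln\max\{\chi(\xi\cot\theta),\,p\,6^{-1/n}\}$. By (b), the oscillation of $F$ is at most $5/n$, and
$$\mathbb EF-\mathbb E\ln\chi(\xi t)\le\frac1n\,\mathbb E\ln^+\frac{|\xi t|}6\le\frac1n\int_6^\infty\frac{2|\xi|}{\pi v^2}\,dv\le\frac{|\xi|}{8n}.$$
Thus $\mathbb EF\le-|\xi|/(8n)$.

By (c), the superlevel sets of $F$ are subintervals of $(0,\pi)$. An interval of length $l$ contains at most $Ml/\pi+1$ angles of a block of size $M$, taken modulo $\pi$. Integrating over the levels gives, for every block with $u\ge1$,
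$$\sum_{k=u}^{u+M-1}\ln\chi_k\le M\,\mathbb EF+\frac5n.$$
The range $a<k<b$ is a disjoint union of at most $2n$ such blocks. ∎

**Lemma 9.** *We have $\|P_{0,N}\|\le1/4$. For admissible $(a,b)$,*
$$\|P_{a,b}\|\le Cn^{1/2},\qquad\|HP_{a,b}\|\le\frac{Cn^{3/2}}{b-a}.$$

*Proof.* Put $m=|\xi|(b-a)$. By (4) and Lemmas 7 and 8, the eigenvalue of $P_{a,b}$ corresponding to $\lambda$ has modulus at most $C(1+m)^{1/2}e^{-m/(8n)}$. Since $|\lambda|\le4m/(b-a)$, maximizing over $m\ge0$ gives both displayed bounds.

Over a full period, the numbers $\cot\theta_k$ consist of $0$ and pairs of opposite numbers. So $\prod\chi_k\le1$ by (a). By (6),
$$\prod_{0<k<N}S_k=|D_N(\varphi)|\le\frac1{N|\sin\varphi|}\le\frac{4\sqrt2\,\kappa}N\le\frac14.\qquad∎$$

### A.2 Propagation of errors

Gradients can be large after a long step, and then so are the errors. We track this with weights on a tree.

The *parent* of $k\in\{1,\dots,N-1\}$ is $k^-=k-\ell(k)$. The children of $u$ are the points $u+2^s$ with $2^s<\ell(u)$. The subtree of $u$ is $\{u,\dots,u+\ell(u)-1\}$. Define
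$$R_0=1,\qquad R_k=R_{k^-}\left(1+\frac{\ell(k^-)}{n^2\,\ell(k)}\right).\tag{8}$$

**Lemma 10.** *For $0\le u<N$ and for $0<u<N$, respectively,*
$$\sum_{u\le j<u+\ell(u)}\ell(j)R_j\le Cn\,\ell(u)R_u,\qquad\sum_{u^-<j<u}\frac{\ell(j)R_j}{u-j}\le Cn^2R_u.$$

*Proof.* Let $\ell(u)=2^i$. The first sum divided by $\ell(u)R_u$ depends only on $i$; call it $w_i$. Splitting over the children gives
$$w_i=1+\sum_{s<i}(2^{s-i}+n^{-2})w_s\le1+(1+1/n)\max_{s<i}w_s.$$
Since $w_0=1$, we get $w_i\le(i+1)(1+1/n)^i\le e(n+1)$.

For the second sum, put $u_s=u-2^s$, so that $u_i=u^-$. Split the range into the parts $u_{s+1}<j\le u_s$ for $0\le s<i$. On part $s$ we have $u-j\ge2^s$.

The part $s=i-1$ is covered by the subtrees of the points $v=u^-+2^r$, $r<i$. By (8), each of these points satisfies $\ell(v)R_v\le\ell(u)R_u$. By the first inequality, this part contributes at most $Cn^2R_u$.

A part with $s\le i-2$ lies in the subtree of $u_{s+1}$. Here $\ell(u_{s+1})=2^{s+1}$ and
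$$R_{u_{s+1}}\le(1+2/n^2)^nR_{u_{i-1}}\le2eR_u.$$
So each of these at most $n$ parts contributes at most $CnR_u$. ∎

**Proof of Theorem 1.** Consider one period. Let $z_k$ be the iterate before the $k$-th triple of updates, so that $z_1$ is the first iterate of the period and $z_N$ is the last. Put $r_k=\|Hz_k\|$.

An update with step $h$ multiplies the norm of the gradient by at most $1+2|h|$. Hence the $k$-th triple travels a distance of at most $C\ell(k)r_k$, and
$$z_{k+1}=q_k(H)z_k+e_k,\qquad\|e_k\|\le C\alpha\,\ell(k)r_k.$$
Unrolling the recursion gives
$$z_k=P_{0,k}z_1+\sum_{0<j<k}P_{j,k}e_j.\tag{9}$$

We prove by induction that $r_k\le AR_k$ for $0<k<N$, with $A$ chosen below. Suppose this holds for all $j<k$. For $0<u\le k$, put
$$E_u=\sum_{u^-<j<u}HP_{j,u}e_j.$$
The pairs $(j,u)$ in this sum are admissible. Lemmas 9 and 10 give
$$\|E_u\|\le C\alpha n^{7/2}AR_u.$$

Let $0=k_0<k_1<\dots<k_m=k$ be the path from the root to $k$, and put $\rho_i=\ell(k_i)/\ell(k_{i+1})\ge2$. For $i<m$, the pair $(k_i,k)$ is admissible and $k-k_i\ge\ell(k_{i+1})$. By Lemmas 6 and 9,
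$$\|HP_{k_i,k}\|\le\frac{Cn^{3/2}\rho_i}{\ell(k_i)}\quad(i\ge0),\qquad\|q_{k_i}(H)P_{k_i,k}\|\le Cn^{3/2}\rho_i\quad(i\ge1).$$
Grouping the terms of (9) along the path gives
$$Hz_k=HP_{0,k}z_1+E_k+\sum_{i=1}^{m-1}\Big(q_{k_i}(H)P_{k_i,k}E_{k_i}+HP_{k_i,k}e_{k_i}\Big).$$
Consequently,
$$r_k\le Cn^{3/2}\rho_0\frac{\|z_1\|}N+C\alpha n^{7/2}AR_k+C\alpha n^5A\sum_{i=1}^{m-1}\rho_iR_{k_i}.$$
By (8), $\rho_iR_{k_i}=n^2(R_{k_{i+1}}-R_{k_i})$. The sum telescopes, so $\sum_{i=0}^{m-1}\rho_iR_{k_i}\le n^2R_k$. Therefore, for an absolute constant $C_1$,
$$r_k\le C_1\left(n^{7/2}\frac{\|z_1\|}N+\alpha n^7A\right)R_k.$$
The induction closes with $A=2C_1n^{7/2}\|z_1\|/N$ whenever $\alpha\le1/(2C_1n^7)$.

Lemma 10 with $u=0$ now gives
$$\sum_{0<j<N}\ell(j)r_j\le CnNA\le Cn^{9/2}\|z_1\|.\tag{10}$$
All pairs $(j,N)$ are admissible. By (9), (10) and Lemma 9,
$$\|z_N\|\le\left(\tfrac14+C\alpha n^5\right)\|z_1\|\le\tfrac12\|z_1\|$$
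when $\alpha\le cn^{-7}$. Finally, $n\le C\ln\kappa$, and a period has $3(N-1)<192\kappa$ updates. Summing (10) over the periods bounds the length of the trajectory. ∎

**Proof of Corollary 2.** Take $z^*=0$ and $H=\nabla^2f(0)$. The quadratic function with Hessian $H$ satisfies Assumption 1. Let $\alpha_0<1$ be the error level allowed by Theorem 1. On the ball $\|z\|\le\alpha_0\mu/(2L_2)$,
$$\|\nabla f(z)-Hz\|\le\tfrac{L_2}2\|z\|^2\le\tfrac{\alpha_0}4\|Hz\|.$$
If $\alpha\le\alpha_0/4$, every answer at a point of this ball approximates $Hz$ with relative error at most $\alpha_0$.

Up to and including its first exit from the ball, the trajectory is therefore the beginning of a run covered by Theorem 1. The length bound of that theorem rules out an exit when $\|z^0\|\le c\mu/(L_2\ln^{12}\kappa)$. ∎

## Appendix B. Missing Proofs for Section 3

### B.1 Proof of Theorem 3

We construct one weight on the family (2) under which no choice of step sizes decreases the average logarithm of area.

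**Lemma 11.** *Let $\psi(u)=\ln|1-u^2|+\beta u\,\mathbf 1_{\{u<1\}}$. There is an absolute constant $C_0\ge1$ such that, if $\Lambda\ge C_0$ and $\beta\ge C_0/\Lambda^2$, then for every $a>0$*
$$I(a):=\int_0^\Lambda\psi(ae^s)\,e^{-s}\left(1-\frac{s^2}{\Lambda^2}\right)ds\ge0.$$

*Proof.* Put
$$G(u)=\frac{(1+u)\ln(1+u)+(1-u)\ln|1-u|}{u}.$$
The numerator vanishes at $0$ and is increasing, so $G>0$. The function $G$ is locally absolutely continuous on $(0,\infty)$, with $G'(u)=-u^{-2}\ln|1-u^2|$. Also $G(u)\sim u$ as $u\to0$, and $G(u)\sim2u^{-1}\ln u$ as $u\to\infty$.

Let $T=\min\{\Lambda,\ln^+(1/a)\}$. Integration by parts gives
$$\frac{I(a)}a=G(a)-\frac2{\Lambda^2}\int_0^\Lambda sG(ae^s)\,ds+\beta\int_0^T\left(1-\frac{s^2}{\Lambda^2}\right)ds.$$
The last term is at least $2\beta T/3$.

Suppose $a\ge1/e$. On $[1/e,\infty)$, the function $G(u)$ is within constant factors of $u^{-1}\ln(e+u)$. Hence $G(ae^s)\le C(1+s)e^{-s}G(a)$, and
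$$I(a)/a\ge G(a)(1-C/\Lambda^2).$$

Suppose $a<1/e$. Then $T\ge1$, and $s\le T+\ln^+(ae^s)$ on $[0,\Lambda]$. So
$$\int_0^\Lambda sG(ae^s)\,ds\le\int_0^\infty(T+\ln^+u)\,G(u)\frac{du}u\le CT.$$
This gives $I(a)/a\ge T(2\beta/3-C/\Lambda^2)$.

Both lower bounds are nonnegative when $C_0$ is large enough. ∎

**Proof of Theorem 3.** Take the constant of the theorem large. Then $\alpha<1$ forces $\kappa$ to be large, and we may decrease $\alpha$ to $8C_0/\ln^2\kappa$. Set
$$\beta=\alpha/2,\qquad\sigma_0=2\mu/\alpha,\qquad\Lambda=\ln(\alpha\kappa/4)\ge\tfrac12\ln\kappa.$$
The hypotheses of Lemma 11 hold. For $\sigma=\sigma_0e^s$ with $0\le s\le\Lambda$, we have $\sigma\le L/2$, so $f_\sigma$ belongs to the family (2).

At an iteration with step sizes $(\eta_x,\eta_y)$, let the oracle return
$$\widetilde\nabla_xf=\sigma y-\tau\sigma\operatorname{sgn}(\eta_x)\,x,\qquad\widetilde\nabla_yf=\sigma x+\tau\sigma\operatorname{sgn}(\eta_y)\,y,$$
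with $\tau\in\{0,\beta\}$. The error is at most $(\mu+\beta\sigma)\|z\|\le\alpha\sigma\|z\|\le\alpha\|\nabla f_\sigma(z)\|$. The update is a linear map with determinant
$$\Delta=(1+\tau\sigma|\eta_x|)(1+\tau\sigma|\eta_y|)+\eta_x\eta_y\sigma^2.$$

If $\eta_x\eta_y\ge0$, take $\tau=0$, so that $\Delta\ge1$. Otherwise put $u=\sigma\sqrt{|\eta_x\eta_y|}$.

- For $u\ge1$, take $\tau=0$. Then $|\Delta|=|1-u^2|$.
- For $u<1$, take $\tau=\beta$. Then $\Delta\ge1-u^2+2\beta u\ge(1-u^2)e^{\beta u}$.

In both cases $\ln|\Delta|\ge\psi(u)$.

By Lemma 11, at every iteration the integral of $\ln|\Delta|$ against $e^{-s}(1-s^2/\Lambda^2)\,ds$ is nonnegative. Sum over the first $K$ iterations. For some $s$, the linear map $z^0\mapsto z^K$ then has determinant of modulus at least one, and so has norm at least one. ∎

**Remark 3.** The errors above depend on the iteration number, but this is inessential. Delete the iterations with $\eta_x=\eta_y=0$, double the allowed error, and perturb each answer slightly so that no point is visited twice. The answers then define a function of the query point, and $\|z^K\|\ge\|z^0\|/2$ by continuity.

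### B.2 Proofs of Theorems 4 and 5

**Proof of Theorem 4.** Normalize $L=1$. The Hessian of $f_\sigma$ satisfies $H^2=\lambda^2I$, where $\lambda=\sqrt{\mu^2+\sigma^2}\in[1/\kappa,1]$. Keep $n,p,\xi,\chi$ from Appendix A.

Consider two consecutive updates with step sizes $(h,-h)$ and $(-h,h)$, where $h\ge0$, and put $u=h\lambda$. Without errors they multiply $z$ by $1-u^2$. The two errors add at most $\alpha u(1+u)\|z\|$ and $\alpha u(1+2u)\|z\|$. So $\|z\|$ is multiplied by at most
$$m(u)=|1-u^2|+3\alpha u(1+u)=|1-u^2|\left(1+\frac{3\alpha u}{|1-u|}\right).$$

Take $h=|t|^p$ with $t$ standard Cauchy, so that $u=|\xi t|^p$. The Poisson formula gives $\mathbb E\ln|1-\xi^2t^2|=\ln(1+\xi^2)$. Together with (7), this yields
$$\mathbb E\ln|1-u^2|=\ln(1+\xi^2)+\mathbb E\ln\chi(\xi^2t^2)\le\lambda^2-\frac{\lambda}{8n}.$$

Next we bound $\mathbb E\ln(1+3\alpha u/|1-u|)$. The event $u\le1/2$ contributes at most $6\alpha\lambda\,\mathbb E|t|^p\le C\alpha n\lambda$. On $(1/2,\infty)$ the density of $u$ is at most $C\lambda u^{-2}$. Since $\ln(1+v)\le\sqrt v$, this range contributes at most $C\sqrt\alpha\,\lambda$.

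A pair of updates with $h=1$ has $\ln m(\lambda)\le-\lambda^2+6\alpha\lambda$. Altogether,
$$\mathbb E\big[\ln m(|t|^p\lambda)+\ln m(\lambda)\big]\le\lambda\left(-\frac1{8n}+C\alpha n+C\sqrt\alpha\right)\le-\frac1{16n\kappa}$$
for $\alpha=c/n^2$.

The integrand is continuous in $\lambda\in[1/\kappa,1]$. Its modulus is bounded by an integrable function of $t$, because $m$ is bounded away from zero and grows quadratically. By the uniform law of large numbers, some finite sample $t_1,\dots,t_J$ makes the sum of the integrands at most $-1$ for all $\lambda$. The corresponding $4J$ updates contract the distance to $z^*$ by a factor of at least $e$. Repeating them gives the schedule. ∎

**Proof of Theorem 5.** *Part 1.* Take $f_\sigma$ with $\mu^2+\sigma^2=L^2$, and let the oracle return the gradient of $\sigma xy$. Its relative error is $1/\kappa$. An Alt-GDA iteration is then a product of two shears and has determinant $1$. A Sim-GDA iteration has determinant $1+\eta_x\eta_y\sigma^2\ge1$. In both cases the map $z^0\mapsto z^K$ has norm at least one.

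*Part 2.* Let $\sigma=2\mu/\alpha$. Since $\alpha^3\kappa\ge8$, we have $\sigma\le L/4$. So
$$f=f_\sigma(x_1,y_1)+\tfrac L2(x_2^2-y_2^2)$$
satisfies Assumption 1. In the complex coordinates $v=x_1+iy_1$ and $w=x_2+iy_2$,
$$g(v,w)=((\mu-i\sigma)v,\;Lw).$$

At the first call of an iteration, the oracle returns $(-i\sigma v,\;Lw+\nu)$, where $\nu\perp w$ and $|\nu|=\mu|v|$. The error is $\sqrt2\,\mu|v|\le\alpha\sigma|v|$, which is allowed. The extrapolated point $z'=(v',w')$ satisfies
$$v'=(1+i\gamma\sigma)v,\qquad|w'|\ge|\gamma|\mu|v|.$$
The first component of $g(z')$ equals
$$(\mu+\gamma\sigma^2)v-i\sigma(1-\gamma\mu)v.$$

At the second call, the oracle returns $g(z')$ with the term $(\mu+\gamma\sigma^2)v$ removed. This is allowed because
$$\mu|v|=\frac\alpha2\sigma|v|\le\frac\alpha2\|g(z')\|,\qquad|\gamma|\sigma^2|v|\le\frac4{\alpha^2\kappa}L|w'|\le\frac\alpha2\|g(z')\|.$$
The iteration multiplies $v$ by $1+i\eta\sigma(1-\gamma\mu)$, which has modulus at least one. Starting from $w=0$, we get $\|z^K\|\ge\|z^0\|$ for every $K$. ∎
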